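# Spanning Tree Kernels and the Price of Positive Semi-Definiteness

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal assignment between the parts of two objects is not a positive semi-definite (p.s.d.) kernel. The standard repair replaces the maximum over assignments by a sum. For two sets of $n$ parts this overestimates by a factor of up to $n!$ and is #P-hard to evaluate. We determine when these two costs can be avoided.

For base kernels of the form $|L|^2$ with $L$ p.s.d., which include all exponentiated kernels, we construct an isomorphism-invariant p.s.d. graph kernel from polynomially many determinants. It approximates the best assignment between the edge labels of two spanning trees, maximized over both trees. The construction is drawn at random once for a given size bound, and with high probability is accurate on all inputs up to that size. Evaluation takes polynomial time in exact arithmetic with spectral decompositions.

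On multisets of size $n$, and on connected graphs with $n+1$ vertices and $O(n)$ edges, the approximation ratio is $n!\,e^{O(n)}$. This is optimal up to the factor $e^{O(n)}$: in the worst case over such base kernels, the best ratio of any p.s.d. kernel is exactly the number of assignments. For exponentiated base kernels alone, a ratio of $n^{\Omega(n)}$ is still necessary. Finally, the square root $L$ cannot be dispensed with. Multiples of the permanent are the only permutation-invariant functions of the cross-similarity matrix that give a p.s.d. kernel with finite ratio for all non-negative base kernels.

**Keywords:** graph kernels, optimal assignment, spanning trees, R-convolution, semirings, permanents, determinants

## 1. Introduction

To compare two molecules, it is natural to pair each atom or bond of one with a similar part of the other, and to score the best pairing. This is the optimal assignment kernel of Fröhlich et al. (2006). Kernel methods require a positive semi-definite (p.s.d.) similarity, and Vert (2008) showed that this one fails the requirement. Kriege et al. (2016) showed that it is p.s.d. when the base kernel on parts comes from a hierarchy.

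For general base kernels, Vishwanathan et al. (2010) view the optimal assignment as an R-convolution (Haussler, 1999) in the tropical semiring, and pass to the logarithmic semiring. Their "mostly optimal assignment kernel" sums over all assignments. It is p.s.d., and the best assignment dominates it at low temperature. They note that low temperatures strain floating-point arithmetic. They end by asking for efficiently computable kernels that use higher-order structures such as spanning trees.

Efficiency is a problem even without trees. On multisets the sum over assignments is the permanent kernel of Cuturi (2007), and permanents are #P-hard (Valiant, 1979). They can be estimated by Markov chains (Jerrum et al., 2004) or belief propagation (Huang and Jebara, 2009), but the estimates are not guaranteed to be p.s.d. Determinants are cheap and do give p.s.d. kernels (Wolf and Shashua, 2003; Vishwanathan and Smola, 2005). However, their terms cancel, so they can vanish on two objects that match perfectly.

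This leaves two questions. How close can a p.s.d. kernel come to the optimal assignment? Can an efficient kernel come that close? We answer both, for multisets and for spanning trees. Table 1 summarizes the results for multisets.

| Base kernels $K$ | Best worst-case ratio | Computation |
|---|---|---|
| non-negative and p.s.d. | exactly $n!$ (Theorem 9) | an invariant formula must be a multiple of the permanent (Theorem 11) |
| $K=\lvert L\rvert^2$, $L$ p.s.d. | exactly $n!$ (Theorem 9) | ratio $n!\,e^{O(n)}$ by determinants (Theorem 5) |
| $K=e^{\beta\kappa}$, $\kappa$ p.s.d. | $n^{\Theta(n)}$ (Theorems 9, 10) | ratio $n!\,e^{O(n)}$ by determinants (Theorem 5) |

Table 1: Approximating $\max_\pi\prod_{i=1}^n K(x_i,y_{\pi(i)})$ by a p.s.d. kernel.

Our construction builds on the random determinants used to detect matchings and common bases (Lovász, 1979; Harvey, 2009) and to estimate permanents (Godsil and Gutman, 1981; Barvinok, 1999). Those methods treat one instance at a time. A graph kernel needs one choice of random weights that serves all pairs of inputs, preserves positive semi-definiteness, and ignores the numbering of the vertices. We achieve the last property without solving graph isomorphism.

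### 1.1 Paper Outline

Section 2 fixes notation. Section 3 defines the kernel and proves that it is p.s.d. and invariant, and Section 4 bounds its error and cost. Section 5 gives lower bounds that apply to every p.s.d. kernel. Section 6 treats base kernels without a square root. We discuss limitations in Section 7. Appendix A supplies a canonical form used in the construction.

## 2. Preliminaries

### 2.1 Linear Algebra Concepts

We write $X^*$ for the conjugate transpose, $\|X\|$ for the spectral norm, $X\odot Y$ for the entrywise product, and $X_{I,J}$ for a submatrix. Inner products are linear in the first argument.

The compound matrix $\wedge^rX$ consists of all $r\times r$ minors of $X$. The Cauchy–Binet formula states that $\wedge^r(XY)=(\wedge^rX)(\wedge^rY)$. If $e_r$ denotes the $r$th elementary symmetric function of the eigenvalues, then

$$
e_r(XX^*)=\|\wedge^rX\|_F^2=\sum_{|I|=|J|=r}|\det X_{I,J}|^2,\qquad \det(\mathbf I+XX^*)=\sum_{r\ge0}e_r(XX^*). \tag{1}
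$$

These quantities do not change when $X$ is multiplied on either side by a unitary matrix.

Let $f(z)=az^j+(\text{lower terms})$ be a complex polynomial. Jensen's formula shows that

$$
\frac1{2\pi}\int_0^{2\pi}\ln|f(\rho e^{\mathrm i\theta})|\,d\theta\quad\text{is non-decreasing in }\rho\text{ and at least }\ln|a|+j\ln\rho. \tag{2}
$$

We count arithmetic operations, square roots and comparisons on exact real numbers at unit cost. A spectral decomposition of order $j$ costs $O(j^3)$.

### 2.2 Graph Concepts

Graphs are undirected and simple, and isolated vertices are discarded. Each edge $e$ has a label $x_e$ in a totally ordered set $\mathcal X$. A label may include information about the endpoints of the edge and their neighborhoods. Isomorphisms must preserve labels.

**Definition 1** *A base kernel is a p.s.d. kernel $K:\mathcal X\times\mathcal X\to[0,\infty)$. A square root of $K$ is a real or complex Hermitian p.s.d. kernel $L$ with $K(x,y)=|L(x,y)|^2$.*

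The main example is $K=e^{\beta\kappa}$, where $\kappa$ is a real p.s.d. kernel and $\beta>0$ is an inverse temperature. It has the square root $e^{\beta\kappa/2}$. Gaussian kernels and polynomial kernels of even degree also have square roots. Comparing two labels and evaluating $L$ take unit time.

An *$r$-assignment* between $G$ and $G'$ is a bijection $\pi$ from the edges of an $r$-edge forest of $G$ to the edges of an $r$-edge forest of $G'$. Put

$$
K^\pi=\prod_{(e,e')\in\pi}K(x_e,x'_{e'}),\qquad T_r(G,G')=\max_\pi K^\pi,\qquad \Sigma_r(G,G')=\sum_\pi K^\pi, \tag{3}
$$

where $\pi$ ranges over the $r$-assignments. Both $T_r$ and $\Sigma_r$ are zero if there are none.

For connected graphs with $n+1$ vertices, $T_n$ optimizes over two spanning trees and a pairing of their edges. The pairing need not preserve incidence, since requiring that would include the Hamiltonian path problem. A multiset of $n$ labels is represented by a star with $n$ edges. On multisets, with $K=e^{\beta\kappa}$, we have $T_n=e^{\beta A}$, where

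$$
A(x,y)=\max_\pi\sum_{i=1}^n\kappa(x_i,y_{\pi(i)}) \tag{4}
$$

is the optimal assignment kernel.

**Definition 2** *A surrogate of ratio $\Gamma$ for a non-negative similarity $T$ is a p.s.d. kernel $k$ with $T\le k\le\Gamma T$ on all pairs of inputs.*

The function $r!\,\Sigma_r$ is the R-convolution of $K$ over ordered forests, so $\Sigma_r$ is p.s.d. It is the mostly optimal assignment kernel for this decomposition. It is a surrogate for $T_r$ whose ratio is the largest number of $r$-assignments between two inputs.

## 3. Determinantal Assignment Kernels

Fix a bound $m\ge2$ on the number of edges, and a base kernel with a square root $L$. We attach a vector to each vertex and compare the volumes that these vectors span. First we need an incidence matrix that does not depend on how the graph is presented.

### 3.1 Canonical Incidence Matrices

Number the vertices of $G$ and orient its edges arbitrarily, and sort the edges by label. Let

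$$
B=[B_1,\dots,B_t,0]
$$

be the signed incidence matrix, padded to $m$ columns. Here $B_l$ holds the $m_l$ edges with the $l$th smallest label. A set of columns is linearly independent exactly when it is a forest.

The Laplacians $\Lambda_l=B_lB_l^\top$ do not depend on the orientation, or on the order within a label class. Renumbering the vertices conjugates all of them by one permutation matrix. We take a canonical form under the larger group of unitary matrices, which is an easier task. Such forms go back to Littlewood (1953), and Appendix A proves the version we need.

**Lemma 3** *Given Hermitian matrices $\Lambda_1,\dots,\Lambda_t$, one can compute in polynomial time a tuple $\hat\Lambda_l=U\Lambda_lU^*$, with $U$ unitary, that depends only on the class of the input under simultaneous unitary similarity.*

The matrix $\hat\Lambda_l$ has rank at most $m_l$. Factor it as $\hat B_l\hat B_l^*$ by Cholesky elimination, skipping zero pivots, and pad $\hat B_l$ to $m_l$ columns. The $m$-column matrix $\hat B=[\hat B_1,\dots,\hat B_t,0]$ is an isomorphism invariant of $G$.

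Two matrices of equal shape with the same product $XX^*$ differ by a unitary factor on the right. Applying this to $\hat B_l$ and $UB_l$ gives

$$
\hat B=UBQ, \tag{5}
$$

where $Q$ is unitary and block diagonal, with one block for each label class and one for the padding.

### 3.2 Kernel Definition

For an $m\times m$ unitary matrix $Z$, define the weight matrix

$$
W=\sqrt{60m}\,(2\mathbf I+Z+Z^*)=\sqrt{60m}\,(\mathbf I+Z)(\mathbf I+Z)^*. \tag{6}
$$

It is p.s.d., and $\|W\|^2\le960m$. Given $G$ and $G'$, let $\mathbf L$ be the $m\times m$ matrix with entries $L(x_e,x'_{e'})$, in sorted order and padded with zeros. Set

$$
M(Z)=\hat B\,(\mathbf L\odot W)\,\hat B'^*.
$$

Draw $Z_1,\dots,Z_S$ independently from Haar measure on the unitary group. The same matrices are used for all graphs. The kernel is

$$
k_r(G,G')=\sum_{s=1}^S e_r\big(M(Z_s)M(Z_s)^*\big). \tag{7}
$$

**Theorem 4** *For every choice of unitary $Z_1,\dots,Z_S$, the function $k_r$ is a real, isomorphism-invariant p.s.d. kernel on graphs with at most $m$ edges.*

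**Proof** The definition uses only $\hat B$ and the sorted list of labels, so it is invariant. Sums of p.s.d. kernels are p.s.d., so it remains to consider one term.

Write $L(x,y)=\langle\phi(x),\phi(y)\rangle$ and $W_{ee'}=\langle w_e,w_{e'}\rangle$. For each row $v$ of $\hat B$, put

$$
\xi_v=\sum_e\hat B_{ve}\,\phi(x_e)\otimes w_e .
$$

This vector depends on $G$ alone, and $M_{vv'}=\langle\xi_v,\xi'_{v'}\rangle$. With $\xi_I=\bigwedge_{v\in I}\xi_v$ we have $\det M_{I,J}=\langle\xi_I,\xi'_J\rangle$. By (1),

$$
e_r(MM^*)=\operatorname{tr}\big(\rho(G)\rho(G')\big),\qquad \rho(G)=\sum_{|I|=r}\xi_I\xi_I^*.
$$

This is an inner product in the real vector space of finite-rank Hermitian operators. ∎

### 3.3 Special Cases

For connected graphs with $n+1$ vertices, $k_n$ is the *spanning tree kernel*. Each matrix $M(Z_s)$ has rank at most $n$, and its term in (7) is the product of its $n$ largest squared singular values.

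For multisets, sorting already gives a canonical numbering of the star. One may take $\hat B=B$, and Lemma 3 is not needed.

For graphs of different sizes, one can use all forests at once:

$$
k(G,G')=\sum_{r\ge0}k_r(G,G')=\sum_{s=1}^S\det\big(\mathbf I+M(Z_s)M(Z_s)^*\big). \tag{8}
$$

This kernel approximates $\max_rT_r$, where $T_0=1$. On multisets with $K=e^{\beta\kappa}$ and $\kappa\ge0$, that maximum is attained by assigning the smaller multiset into the larger, as in Fröhlich et al. (2006).

## 4. Accuracy and Efficient Computation

**Theorem 5** *Let $K$ have a square root $L$, let $1\le r\le m$ and $0<\delta<1$, and consider graphs with at most $m$ edges.*

1. *After polynomial preprocessing of each graph, $k_r$ can be evaluated in $O(Sm^3)$ operations.*
2. *For every pair of graphs, $k_r\le S\,r!\,(15m/r)^{5r}\,T_r$.*
3. *If $S\ge5\ln(6m)\ln(1/\delta)$, then each given pair satisfies $k_r\ge T_r$ with probability at least $1-\delta$.*
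4. *For a suitable $S=O(m^2\log^3m+\log m\log(1/\delta))$, with probability at least $1-\delta$ the inequality $k_r\ge T_r$ holds simultaneously for all pairs of graphs, all $r$, and all $L$.*

For $r=n$, $m=O(n)$ and fixed $\delta$, parts 2 and 4 give a surrogate of ratio $n!\,e^{O(n)}$. By part 3 and a union bound, $O(\log m\log(j/\delta))$ determinants per entry suffice for the kernel matrix of $j$ given graphs.

Now let $K=e^{\beta\kappa}$, and let $A$ be the best total of $\kappa$ over assignments of any size. For graphs with at most $n+1$ vertices, on the event in part 4, the kernel (8) satisfies

$$
0\le\frac{\ln k}{\beta}-A\le\frac{5n\ln(15m)+\ln(S(n+1))}{\beta}. \tag{9}
$$

For $m\le(n+1)^2$ and fixed $\delta$, the right side is $O(n\log n)/\beta$. One draw of the matrices $Z_s$ serves all temperatures.

The proof starts by undoing the canonical form. The matrix $\mathbf L$ is constant on each pair of label classes, so $Q(\mathbf L\odot W)Q'^*=\mathbf L\odot(QWQ'^*)$. By (5), $M(Z)$ has the same singular values as

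$$
\tilde M=B(\mathbf L\odot\tilde W)B'^\top,\qquad \tilde W=QWQ'^*. \tag{10}
$$

Thus the canonical form only rotates the weight matrix. Both bounds below are insensitive to this rotation.

### 4.1 Upper Bound

**Lemma 6** *For every unitary $Z$, we have $e_r(MM^*)\le\binom mr^4(3840m)^r\,T_r$.*

**Proof** Fix $r$-edge forests $F$ of $G$ and $F'$ of $G'$. Suppose first that $\mathbf L_{F,F'}$ has no zero entry. Apply linear programming duality to the assignment problem with weights $\ln|\mathbf L_{ee'}|$. It gives positive numbers $a_e$ and $a'_{e'}$ such that

$$
|\mathbf L_{ee'}|\le a_ea'_{e'},\qquad \prod_{e\in F}a_e\prod_{e'\in F'}a'_{e'}=\max_{\pi:F\to F'}\sqrt{K^\pi}.
$$

Divide the rows and columns of $(\mathbf L\odot\tilde W)_{F,F'}$ by these numbers. Each row then has Euclidean norm at most $\|\tilde W\|$. Hadamard's inequality gives

$$
|\det(\mathbf L\odot\tilde W)_{F,F'}|\le(960m)^{r/2}\max_{\pi:F\to F'}\sqrt{K^\pi}\le(960m)^{r/2}\sqrt{T_r}.
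$$

This argument applies to any complex matrix $\mathbf L$, so the first inequality extends to zero entries by continuity.

Let $b_F$ be the column of $\wedge^rB$ indexed by $F$. It vanishes unless $F$ is a forest, and $\|b_F\|^2=\det(B_F^\top B_F)\le2^r$. By Cauchy–Binet,

$$
\wedge^r\tilde M=\sum_{F,F'}\det(\mathbf L\odot\tilde W)_{F,F'}\;b_F\,b_{F'}'^\top. \tag{11}
$$

Hence $\|\wedge^r\tilde M\|_F\le\binom mr^2\,2^r(960m)^{r/2}\sqrt{T_r}$. Squaring proves the lemma. ∎

### 4.2 Lower Bound

We must show that the term of the best assignment survives cancellation. We use the classical idea of bounding a logarithmic mean, or Mahler measure, by an extreme coefficient.

**Lemma 7** *Let $q$ be a polynomial in the entries of an $m\times m$ complex matrix, homogeneous of degree $r$ and of degree at most one in each entry. Let $c\ne0$ be a coefficient of $q$. For Haar unitary $Z$,*

$$
\mathbb E\ln|q(Z)|^2\ge\ln|c|^2-r\ln(8em).
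$$

**Proof** Let $Y$ have independent standard complex Gaussian entries. For an entry $z$, the variable $|z|^2$ is exponential with mean one, so $\mathbb E\ln|z|^2>-1$.

Take a variable $z$ of the monomial with coefficient $c$, and write $q=zq_1+q_0$. Averaging over the phase of $z$ and using (2) gives

$$
\mathbb E\ln|q(Y)|^2\ge\mathbb E\ln|q_1(Y)|^2-1.
$$

Repeat this for the other variables of the monomial. By homogeneity, the polynomial left after $r$ steps is the constant $c$. Therefore

$$
\mathbb E\ln|q(Y)|^2\ge\ln|c|^2-r. \tag{12}
$$

The matrix $Y/\|Y\|$ is distributed as $V\operatorname{diag}(s_1,\dots,s_m)V'$, where $0\le s_i\le1$, and $V,V'$ are Haar unitary and independent of each other and of $s$. Multiplying the $s_i$ by independent uniform phases leaves this distribution unchanged. By the monotonicity in (2), raising the moduli $s_i$ to one, one at a time, cannot decrease $\mathbb E\ln|q|$. The resulting matrix is Haar unitary, so

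$$
\mathbb E\ln|q(Z)|^2\ge\mathbb E\ln|q(Y)|^2-r\,\mathbb E\ln\|Y\|^2.
$$

A real standard Gaussian matrix has expected norm at most $2\sqrt m$ (Davidson and Szarek, 2001). Hence $\mathbb E\|Y\|\le\sqrt{8m}$ and $\mathbb E\ln\|Y\|^2\le\ln(8m)$. Combine this with (12). ∎

**Lemma 8** *For Haar unitary $Z$, we have $e_r(MM^*)\ge T_r$ with probability at least $\alpha=1/(5\ln(6m))$.*

**Proof** We may assume $T_r>0$. Let $\pi:F\to F'$ be an optimal assignment. Choose row sets $I,J$ for which $\det B_{I,F}$ and $\det B'_{J,F'}$ are nonzero integers, and define

$$
q(X)=\det\big(B(\mathbf L\odot X)B'^\top\big)_{I,J}.
$$

The expansion (11) shows that $q$ satisfies the hypotheses of Lemma 7. The monomial $\prod_{(e,e')\in\pi}X_{ee'}$ occurs only in the term indexed by $(F,F')$, and its coefficient $c$ has $|c|^2\ge T_r$.

Replace $Z$ by $\zeta Z$, where $\zeta$ is an independent uniform phase. This preserves Haar measure. By (6), $q(\tilde W)$ becomes a Laurent polynomial in $\zeta$ with exponents between $-r$ and $r$. Its coefficient of $\zeta^r$ is $(60m)^{r/2}q(QZQ'^*)$. The matrix $QZQ'^*$ is again Haar unitary, so (2) and Lemma 7 give

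$$
\mathbb E\ln|q(\tilde W)|^2\ge r\ln(60m)+\ln T_r-r\ln(8em)\ge\ln T_r+r.
$$

The last step uses $60>8e^2$.

Put $\eta=\ln(e_r(MM^*)/T_r)$. By (1) and (10) we have $e_r(MM^*)\ge|q(\tilde W)|^2$, so $\mathbb E\eta\ge r$. Lemma 6 gives $\eta\le r\ln(3840m^5)\le5r\ln(6m)$. Consequently

$$
r\le\mathbb E\eta\le5r\ln(6m)\Pr(\eta\ge0). \qquad∎
$$

### 4.3 From One Pair to All Pairs

We use two published facts.

* Suppose a family of sets is indexed by $p$ real parameters, and membership of each fixed point is a polynomial inequality of degree at most $D$ in the parameters. Then its VC dimension is $O(p\log(2D))$ (Goldberg and Jerrum, 1995).
* For a family of VC dimension $d$, a random sample of size $O(\alpha^{-1}(d\log(2/\alpha)+\log(1/\delta')))$ meets every member of probability at least $\alpha$, except with probability $\delta'$ (Blumer et al., 1989).

**Proof of Theorem 5** A graph has at most $2m$ vertices. Forming $M(Z_s)$ and computing its singular values therefore takes $O(m^3)$ operations. Together with Lemma 3, this proves part 1.

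Part 2 follows from Lemma 6, using $\binom mr\le(em/r)^r$, $r^r\le e^rr!$ and $3840e^5<15^5$. Part 3 follows from Lemma 8, because the terms of (7) are non-negative and independent.

For part 4, define the *pattern* of a graph as its isomorphism type after each label is replaced by its rank among the distinct labels of that graph. There are $m^{O(m)}$ patterns, and the pattern determines $\hat B$. Fix a numbered representative of each pattern.

Fix two patterns and an $r$-assignment $\pi$ between them. There are $m^{O(m)}$ such choices in total. For $X\in\mathbb C^{m\times m}$, let

$$
\mathcal Z_X=\Big\{Z:\ \big\|\wedge^r\big(\hat B(X\odot W)\hat B'^*\big)\big\|_F^2\ge\prod_{(e,e')\in\pi}|X_{ee'}|^2\Big\}.
$$

For fixed $Z$, membership is a polynomial inequality of degree at most $2m$ in $2m^2$ real parameters. This semialgebraic family thus has VC dimension $O(m^2\log m)$.

Take $\delta'=\delta/m^{O(m)}$ and apply a union bound over the choices. For $S$ as stated, with probability at least $1-\delta$ the sample meets every set $\mathcal Z_X$ of probability at least $\alpha$.

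Given any input, choose its two patterns, an optimal $\pi$, and $X=\mathbf L$. By Lemma 8 the set $\mathcal Z_X$ has probability at least $\alpha$. Some term of (7) is therefore at least $T_r$. ∎

## 5. The Price of Positive Semi-Definiteness

The lower bounds of this section place no restriction on computation, and they allow the surrogate to be tailored to the base kernel. We fix an underlying graph with $m$ edges and compare its labelings $x,y\in\mathcal X^m$.

Let $k$ be a p.s.d. kernel with feature map $\Phi$. Let $x,y$ be independent random labelings with finite support, and let $x',y'$ be independent copies. Expanding $\|\mathbb E\Phi(x)-\mathbb E\Phi(y)\|^2\ge0$ gives

$$
\mathbb E\,k(x,y)\le\tfrac12\,\mathbb E\,k(x,x')+\tfrac12\,\mathbb E\,k(y,y'). \tag{13}
$$

We shall construct two populations that are much better matched to each other than to themselves.

### 5.1 The Exact Ratio

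**Theorem 9** *Fix a graph with $\tau\ge1$ forests of $r\ge1$ edges, and let $N=r!\,\tau^2$.*

1. *For every base kernel, $T_r$ has a surrogate of ratio $N$ on the labelings of this graph. For every $\Gamma<N$, there is a base kernel with a square root, on a finite label set, for which no surrogate of ratio $\Gamma$ exists.*
2. *For every non-negative p.s.d. $\kappa$, the optimal assignment kernel (4) has a surrogate of ratio $n$. For every $\Gamma<n$, there is such a $\kappa$ for which no surrogate of ratio $\Gamma$ exists.*

**Proof** The surrogates are $\Sigma_r$ and the all-pairs kernel $\sum_{i,j}\kappa(x_i,y_j)$. The latter is at most $nA$ because the $n^2$ pairs split into $n$ assignments.

For the lower bounds, take an integer $R>m^2$ and a prime $P>2R$. For $c,s\in\mathbb F_P$, define $\psi_{c,s}\in\mathbb C^P$ by

$$
\psi_{c,s}(t)=P^{-1/2}\exp\big(2\pi\mathrm i(ct^2+st)/P\big).
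$$

For each $c$ these vectors form an orthonormal basis. For $c\ne c'$, the quadratic Gauss sum gives $|\langle\psi_{c,s},\psi_{c',s'}\rangle|^2=1/P$. These are the mutually unbiased bases of Ivanović (1981).

Our labels are tensor products of $R^2$ such vectors, one for each site $(a',b')\in\{1,\dots,R\}^2$.

* A *left label* is a pair $(a,u)$ with $1\le a\le R$ and $u\in\mathbb F_P^{R\times R}$. Its factor at $(a',b')$ is $\psi_{a,\,u_{a'b'}}$.
* A *right label* is a pair $(b,v)$ of the same form. Its factor at $(a',b')$ is $\psi_{a',\,v_{a'b'}}$ if $b'=b$, and $\psi_{R+b,\,v_{a'b'}}$ otherwise.

Put $D=P^{R^2}$, $L=\sqrt D\,\langle\cdot,\cdot\rangle$ and $K=|L|^2$.

Two labels on the same side with different first coordinates use different bases at every site, so $K=1$. With equal first coordinates they belong to one orthonormal basis. On each side, therefore,

$$
K(\ell,\ell')\le1+D\,[\ell=\ell']. \tag{14}
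$$

A left label $(a,u)$ and a right label $(b,v)$ use the same basis only at the site $(a,b)$. Hence

$$
K\big((a,u),(b,v)\big)=P\,[u_{ab}=v_{ab}]. \tag{15}
$$

Let $x$ consist of independent uniform left labels, and $y$ of independent uniform right labels. Two independent labels on one side coincide with probability $1/(RD)$, so the right side of (14) has mean $1+1/R$. The factors within one assignment are independent. Using $\max_it_i\le1+\sum_i(t_i-1)$ for numbers $t_i\ge1$, we get

$$
\mathbb E\,T_r(x,x')\le1+N\big((1+1/R)^r-1\big).
$$

The same bound holds for $y$, and it tends to $1$ as $R\to\infty$.

With probability at least $1-m^2/R$, the labels of $y$ have distinct first coordinates. Given all first coordinates on this event, the $m^2$ values $K(x_i,y_j)$ are independent by (15). Each equals $P$ with probability $1/P$ and is zero otherwise.

For each assignment $\pi$, consider the event that the nonzero values are exactly those indexed by $\pi$. These $N$ events are disjoint, and $T_r=P^r$ on each. Thus

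$$
\mathbb E\,T_r(x,y)\ge(1-m^2/R)\,N\,(1-1/P)^{m^2},
$$

which tends to $N$. By (13), a surrogate of ratio $\Gamma<N$ cannot exist for large $R$.

For part 2, take $m=n$ and $\kappa=K$. By (14), both $\mathbb EA(x,x')$ and $\mathbb EA(y,y')$ are at most $n+n^2/R$. The $n^2$ events that exactly one value $K(x_i,y_j)$ is nonzero give

$$
\mathbb EA(x,y)\ge(1-n^2/R)\,n^2\,(1-1/P)^{n^2}.
$$

Apply (13) and let $R\to\infty$. ∎

Thus the mostly optimal assignment kernel has exactly the best worst-case ratio for base kernels with a square root. Part 2 concerns the optimal assignment score itself. In worst-case ratio, no p.s.d. kernel approximates it better than the sum over all pairs of parts.

### 5.2 Exponentiated Base Kernels

The exact constant in Theorem 9 does not carry over to $K=e^{\beta\kappa}$. For multisets of size two, put $a=\mathbf L_{11}\mathbf L_{22}$ and $b=\mathbf L_{12}\mathbf L_{21}$, which are now positive. The p.s.d. kernel

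$$
(\det\mathbf L)^2+\tfrac13(\operatorname{per}\mathbf L)^2=\tfrac43(a^2-ab+b^2)
$$

has ratio $4/3<2!$. The order of growth does carry over, however. The next theorem also shows that very small numerical differences arise in every kernel that separates good assignments from slightly worse ones.

**Theorem 10** *There is a constant $c>0$ such that, for all sufficiently large $n$, the following hold on multisets of size $n$.*

1. *For every $\beta\ge\ln n$, there is a p.s.d. $\kappa$ with values in $[0,1]$ for which every surrogate of $e^{\beta A}$ has ratio at least $n^{cn}$.*
2. *There is a p.s.d. $\kappa$ with values in $[0,1]$ for which every p.s.d. kernel $k$ with $k(x,x)\le1$ satisfies*

$$
\min_{A(x,y)\ge0.49n}k(x,y)-\max_{A(x,y)\le0.48n}k(x,y)\le n^{-cn}.
$$

Part 1 shows that the error $O(n\log n)/\beta$ in (9) is optimal up to a constant factor.

The proof needs a code with many words close to a point outside the code, at a radius below the minimum distance. We obtain it from algebraic geometry codes by averaging, as in the work of Dumer et al. (2003) on locally dense codes. Over $\mathbb F_{4096}$, the tower of Garcia and Stichtenoth (1996) gives linear codes of every length $d=63\cdot64^i$, $i\ge1$, with any prescribed dimension $h\le d/2$ and minimum distance at least $d-h+1-d/63$ (see also Stichtenoth, 2009).

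**Proof** Choose the largest such $d$ with $2^{6d}\le n$, so that $d>(\log_2n)/384$. Take a code $\mathcal C$ of dimension $\lceil0.45d\rceil$. Its minimum distance is at least $0.53d$, and $|\mathcal C|\le n$.

There are $\binom d{d/2}4095^{d/2}$ words of weight $d/2$ and at most $2^{6.6d}$ cosets of $\mathcal C$. Some coset $\mathcal C'$ therefore contains $\Delta\ge2^{0.3d}$ of these words. Join a word of $\mathcal C$ to a word of $\mathcal C'$ when their Hamming distance is $d/2$. This bipartite graph is $\Delta$-regular.

Take enough disjoint copies of it that its sides $\mathcal U,\mathcal V$ satisfy

$$
2^{0.1d}n\le|\mathcal U|=|\mathcal V|\le2^{0.1d+1}n.
$$

The label set is $\mathcal U\cup\mathcal V$. Within a copy, let $\kappa$ be the fraction of coordinates on which two words agree, and between copies let it be zero. This is a normalized inner product of indicator vectors, so it is p.s.d. It equals $1/2$ on adjacent labels, and is at most $0.47$ on distinct labels from the same side.

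Put $\mu=n\Delta/|\mathcal U|$, so that $\mu\ge2^{0.2d-1}=n^{\Omega(1)}$. Call $x\in\mathcal U^n$ *spread* if every label in $\mathcal V$ is adjacent to between $0.99\mu$ and $1.01\mu$ entries of $x$. Define spread tuples in $\mathcal V^n$ symmetrically. Since $|\mathcal U|\le2n^2$, Chernoff's inequality and a union bound show that at least half of all tuples are spread when $n$ is large. Let $x$ and $y$ be uniform spread tuples on the two sides.

The adjacency graph between the entries of $x$ and $y$ has at least $0.99\mu n$ edges and maximum degree at most $1.01\mu$. By König's theorem it has a matching of size at least $0.98n$. Thus

$$
A(x,y)\ge0.49n\quad\text{always}. \tag{16}
$$

If $A(x,x')>0.48n$, then more than $0.01n$ entries of $x$ occur in $x'$. For unconditioned uniform tuples this has probability at most $2^n(2^{-0.1d})^{0.01n}$. Conditioning both tuples to be spread costs a factor of at most four. Hence

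$$
\Pr\big(A(x,x')>0.48n\big)\le p:=2^{\,n+2-dn/1000}=n^{-\Omega(n)}, \tag{17}
$$

and the same bound holds for $y$.

For part 2, note that $|k|\le1$. By (13), (16) and (17), the stated difference is at most $2p$.

For part 1, define $\beta_0$ by $e^{0.52\beta_0n}=1/p$, so that $0<\beta_0\le\ln n$. Since $A\le n$, a surrogate of ratio $\Gamma$ for $e^{\beta_0A}$ must satisfy

$$
e^{0.49\beta_0n}\le\Gamma\big(e^{0.48\beta_0n}+pe^{\beta_0n}\big)=2\Gamma e^{0.48\beta_0n}.
$$

So $\Gamma\ge\frac12p^{-1/52}=n^{\Omega(n)}$. For $\beta\ge\ln n$, use the kernel $(\beta_0/\beta)\kappa$ in place of $\kappa$. ∎

## 6. Base Kernels without a Square Root

The sum $\Sigma_r$ is p.s.d. for every base kernel, whereas our determinants need a square root. We now show that a formula which works for every base kernel has to be a weighted sum over assignments.

Fix the underlying graph as in Section 5, and write $K[x,y]$ for the matrix $(K(x_i,y_j))_{ij}$. We regard $T_r(C)=\max_\pi C^\pi$ as a function of this matrix, where $C^\pi=\prod_{(i,j)\in\pi}C_{ij}$.

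**Theorem 11** *Let $f:[0,\infty)^{m\times m}\to\mathbb R$ satisfy $T_r\le f\le\Gamma T_r$ for some finite $\Gamma$. Suppose that $f(K[x,y])$ is a p.s.d. kernel for every base kernel $K$ on a finite set. Then*

$$
f(C)=\sum_\pi c_\pi C^\pi\qquad\text{with }1\le c_\pi\le\Gamma,
$$

*where the sum is over all $r$-assignments. In particular, for multisets of size $n=m=r$, if $f$ is invariant under permutations of rows and columns, then $f$ is a positive multiple of the permanent.*

Results that force a power series form on preservers of positive semi-definiteness are classical (see FitzGerald et al., 1995). Here a direct argument suffices, and no continuity is assumed.

**Proof** Fix $C$, a position $(i,j)$, and $0\le h\le C_{ij}$. Let $E_{ij}$ be the corresponding matrix unit. We first show that

$$
f(C)=\tfrac12f(C+hE_{ij})+\tfrac12f(C-hE_{ij}). \tag{18}
$$

Put $a=\|C\|$, and let $H$ be a Hadamard matrix whose order $D$ is a power of two. The matrices

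$$
K_0=\begin{pmatrix}a\mathbf I&C\\C^\top&a\mathbf I\end{pmatrix},\qquad
K_1=h\begin{pmatrix}\sqrt D\,\mathbf I&H\\H^\top&\sqrt D\,\mathbf I\end{pmatrix}
$$

are both p.s.d.

Regard $K_0$ as a kernel on labels $x_1,\dots,x_m,y_1,\dots,y_m$. Add $D$ copies of $x_i$ and $D$ copies of $y_j$, and extend $K_0$ by treating each copy like its original. Regard $K_1$ as a kernel on the $2D$ copies, extended by zero. Then $K=K_0+K_1$ is p.s.d., and it is non-negative because $h\le C_{ij}$.

Let $x^s$ be $x$ with $x_i$ replaced by its $s$th copy, and define $y^t$ similarly. Then

$$
\begin{aligned}
K[x,x]&=K[x,x^s]=a\mathbf I, & K[x^s,x^{s'}]&=a\mathbf I+[s=s']\,h\sqrt D\,E_{ii},\\
K[x,y^t]&=C, & K[x^s,y^t]&=C+hH_{st}E_{ij}.
\end{aligned}
$$

Let $\Phi$ be a feature map of the kernel $f(K[\cdot,\cdot])$. Let $\bar u$ and $\bar v$ be the averages of $\Phi(x^s)$ and $\Phi(y^t)$. An assignment uses each matrix entry at most once, so $f(a\mathbf I+h\sqrt DE_{ii})=O(\sqrt D)$. Therefore

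$$
\|\bar u-\Phi(x)\|^2=\frac{f(a\mathbf I+h\sqrt DE_{ii})-f(a\mathbf I)}{D}\longrightarrow0
$$

as $D\to\infty$. The same calculation shows that $\|\bar v\|^2\to f(a\mathbf I)$. By Cauchy–Schwarz,

$$
\frac1{D^2}\sum_{s,t}f(C+hH_{st}E_{ij})-f(C)=\langle\bar u-\Phi(x),\bar v\rangle\longrightarrow0.
$$

Since $|\sum_{s,t}H_{st}|\le D^{3/2}$, the proportion of positive entries of $H$ tends to one half. This proves (18).

A function on $[0,\infty)$ that satisfies the midpoint equation and is bounded on bounded sets is affine. So $f$ is affine in each entry, and hence is a polynomial with squarefree monomials. The bound $0\le f(tC)\le\Gamma t^rT_r(C)$ for all $t>0$ makes it homogeneous of degree $r$.

The coefficient of a monomial of degree $r$ is then the value of $f$ at the indicator matrix of its support. At that matrix $T_r$ is one if the support is an assignment, and zero otherwise. This gives the stated form. On multisets, invariance makes all the coefficients $c_\pi$ equal. ∎

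Every zero-one matrix occurs as $K[x,y]$, as the construction of $K_0$ shows. Exact evaluation of an invariant formula of this kind on multisets is therefore #P-hard (Valiant, 1979).

## 7. Discussion and Outlook

Passing from the tropical to the logarithmic semiring costs both accuracy and time. The loss of accuracy is forced by positive semi-definiteness alone: exactly so for base kernels with a square root, and up to a constant in the exponent for exponentiated ones. The loss of time can be avoided when a square root is available. Determinants then handle the exponentially many spanning trees of a graph in polynomial time.

Several limitations remain. Our constants are large, and we report no experiments. The lower bounds use specially constructed base kernels, and particular base kernels may admit much better surrogates. On dense graphs the ratio in Theorem 5 matches the lower bound only up to a constant factor in the exponent. The best exponent for exponentiated base kernels is also undetermined.

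Finally, the canonical form uses exact tests on eigenvalues, and we have not analyzed its bit complexity. Only invariance depends on it. With $\hat B=B$, the kernel on numbered graphs is still p.s.d. and obeys Theorem 5, with numbered graphs in place of isomorphism types in the proof of part 4.

## Appendix A. A Canonical Form under Unitary Similarity

**Proof of Lemma 3** We use induction on the order $j$ of the matrices. Let $\mathcal A$ be the unital algebra that they generate. It is closed under conjugate transposition.

Start a list with the identity matrix. Process the list in order, multiply each member by $\Lambda_1,\dots,\Lambda_t$, and append each product that lies outside the current span. This yields a basis $a_1,\dots,a_p$ of $\mathcal A$ with $p\le j^2$.

Set $V=\mathbb C^j$. Consider, in a fixed order, the compressions to $V$ of the Hermitian matrices $a_s+a_s^*$ and $\mathrm i(a_s-a_s^*)$. If some compression is not scalar, take the first one, replace $V$ by the eigenspace of its largest eigenvalue, and repeat. The dimension drops each time. After fewer than $j$ replacements, every $a\in\mathcal A$ compresses to a scalar $\chi(a)$ on $V$. All steps so far commute with unitary changes of basis.

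Choose any unit vector $u\in V$. The numbers

$$
\langle a_su,a_{s'}u\rangle=\chi(a_{s'}^*a_s),\qquad \langle\Lambda_la_su,a_{s'}u\rangle=\chi(a_{s'}^*\Lambda_la_s)
$$

depend neither on $u$ nor on the original basis. Apply Gram–Schmidt orthogonalization to $a_1u,\dots,a_pu$, omitting dependent vectors. This gives an orthonormal basis of the invariant subspace $\mathcal Au$. The matrices of the $\Lambda_l$ in this basis depend only on the unitary similarity class of the input. They form the first diagonal block of the output.

The orthogonal complement of $\mathcal Au$ is also invariant. A tuple of Hermitian matrices is an orthogonal sum of irreducible tuples, and these are unique up to order and unitary similarity. The class of the tuple on the complement is therefore determined by the class of the input. Induction supplies the remaining blocks. There are at most $j$ rounds, and each takes a number of operations polynomial in $j$ and $t$. ∎
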